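# TWO ROUNDS OF FAST SKETCHING SIMULATE ANY PROTOCOL FOR A SYMMETRIC FUNCTION OF A SUM, WITH POLYNOMIAL OVERHEAD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Several servers hold vectors in $H^d$, where $H$ is a finite abelian group, and want a statistic of their sum that ignores the order of the coordinates. We show that one fixed protocol is optimal for all such problems, up to a polynomial. The servers send a linear sketch and then reveal a few coordinates.

- Suppose that two players can solve the problem with $S$ bits or qubits, using any number of rounds and any entanglement. Then our classical two-round protocol solves it with $\mathrm{poly}(S,\log d,\log|H|,1/\delta)$ bits per server and additional error $\delta$.
- A server spends $O(1)$ expected time per nonzero entry, plus $d^\gamma$ times such a polynomial, for any fixed $\gamma>0$.
- For symmetric problems in general turnstile streams, two passes simulate $p$ passes. The new space is polynomial in $p$, the old space, $1/\delta$, and the logarithms of the dimension and the entry size.
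- The log-approximate-rank conjecture holds for symmetric functions of a sum, up to $\mathrm{polylog}(d|H|)$ terms.

One round does not suffice, and the overhead must be at least nearly quadratic. We assume shared randomness and do not bound the cost of decoding.

## 1 INTRODUCTION

Linear sketches are the standard way to compute with a vector $x$ that is split additively among servers. Each server sketches its share, and a coordinator adds the results. The paper *Sketching Faster than Dimension Times Update Time* (Anonymous) asks how much computation this requires of the servers. For heavy hitters, $F_p$ estimation, regression and low-rank approximation, it finds small sketches that can be applied in linear time in suitable parameter ranges.

That paper treats one problem at a time, and it compares sketches only with other sketches. Servers that hold their whole inputs have more options. They can send nonlinear messages, interact for many rounds, or exchange qubits. This suggests a broader question. *If a statistic of the sum can be computed with little communication by any means, can it be computed with little communication by servers that only apply fast linear maps?*

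We answer this positively, with polynomial overhead, for every statistic that depends only on the multiset of entries of $x$. The class includes symmetric norms, entropy, all sums $\sum_i g(x_i)$, and arbitrary promise problems about the histogram. The entries may themselves be short vectors, such as the rows of a tall matrix.

The sketch does not depend on the problem. After two rounds, the coordinator builds a synthetic vector $\hat x$ that no low-communication protocol can tell from a random permutation of $x$. The coordinator then runs any such protocol on $\hat x$ by itself.

Equivalences of this kind were known for symmetric functions of bit strings, where a few numbers describe the histogram. Here the histogram may contain $\min(d,|H|)$ different values, and our overhead is polylogarithmic in both quantities. To our knowledge, it was not known in this setting that any fixed number of rounds suffices, even to simulate classical protocols.

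## 2 PRELIMINARIES

**Symmetric problems.** Throughout, $H$ is a finite abelian group. Bounded integers are handled by taking $H=\mathbb Z_N$.

**Problem 2.1.** (Symmetric problem) Each $x$ in a promise set contained in $H^d$ has a set of acceptable answers. Permuting the coordinates changes neither membership in the promise set nor the acceptable answers. Given $x$, output an acceptable answer.

Problems whose answers name coordinates, such as listing the heavy hitters, are not of this form.

**Communication model.** In a *two-party protocol*, Alice holds $a\in H^d$, Bob holds $b\in H^d$, and Bob must give an acceptable answer for $x=a+b$. The protocol may be quantum, with shared entanglement and any number of rounds. We only use its error bound for uniformly random $a$ and $b=x-a$, for each $x$ in the promise set.

Our own protocol has any number of servers and a coordinator. A linear sketch is an integer matrix acting on $H^d$. As in Anonymous, randomness is shared. We charge unit time for arithmetic in $H$ and for reading the next nonzero entry in a column of a shared random matrix. Row sums of these matrices are precomputed.

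**Spectral norm.** Let $\hat H$ be the group of characters of $H$. Every $F:H^d\to\mathbb R$ has an expansion
$$F(z)=\sum_{\theta\in\hat H^d}\hat F(\theta)\prod_{r=1}^d\theta_r(z_r).$$
Its spectral norm is $\|\hat F\|_1=\sum_\theta|\hat F(\theta)|$.

**Multisets.** For multisets over $H$, we write $u+u'$ for the union, $u^-$ for $u$ with every element negated, and $\mathrm{sum}(u)$ for the sum of the elements. A vector is also viewed as the multiset of its entries. For $\chi\in\hat H$, define
$$\psi_u(\chi)=\sum_{v\in u}(1-\chi(v)),\qquad \Psi_u(\chi)=\mathrm{Re}\,\psi_u(\chi)=\tfrac12\sum_{v\in u}|\chi(v)-1|^2 .$$

**Standard facts.** We use two elementary inequalities, proved in Appendix A:
$$\Big|\Big(1-\prod_j z_j\Big)-\sum_j(1-z_j)\Big|\le\tfrac12\Big(\sum_j|1-z_j|\Big)^2\quad\text{if all }|z_j|=1,\tag{1}$$
$$\Big|\prod_j z_j-\exp\sum_j(z_j-1)\Big|\le\tfrac12\sum_j|z_j-1|^2\quad\text{if all }|z_j|\le1.\tag{2}$$
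We also use the following published results.

**Fact 2.3** (A. A. Markov). A real polynomial $h$ of degree $n$ satisfies $\max_{[0,1]}|h'|\le 2n^2\max_{[0,1]}|h|$.

**Fact 2.4** (Carlen et al., 2006). For $f_1,\dots,f_d:[d]\to\mathbb C$ and a uniform permutation $\pi$,
$$\Big|\mathrm E\prod_i f_i(\pi(i))\Big|\le\prod_i\Big(\frac1d\sum_r|f_i(r)|^2\Big)^{1/2}.$$

**Fact 2.5** (Linial & Shraibman, 2009; Linial et al., 2007). Let $\gamma_2(M)$ be the least value of $\max_a\|u_a\|\cdot\max_b\|v_b\|$ over all factorizations $M_{ab}=\langle u_a,v_b\rangle$. If $M$ is the matrix of acceptance probabilities of an $S$-qubit protocol with entanglement, then $\gamma_2(M)\le2^{O(S)}$. If $M$ has rank $r$ and entries in $[-1,1]$, then $\gamma_2(M)\le\sqrt r$.

## 3 OUR RESULTS

### 3.1 A SYNTHETIC VECTOR FROM TWO ROUNDS

**Theorem 3.1.** *Fix $\gamma\in(0,1)$. Given $H,d,S,\delta$, let $L=S+\log d+\log|H|+1/\delta$. There is a randomized procedure, depending only on these parameters, that accesses $x\in H^d$ in two rounds.*

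1. *It reads a linear sketch of $x$ with $\mathrm{poly}(L)$ rows. The sketch can be applied to any vector $z$ in expected time $O(\mathrm{nnz}(z))+d^\gamma\mathrm{poly}(L)$.*
2. *It reads $\mathrm{poly}(L)$ coordinates of $x$.*

*It then outputs $\hat x\in H^d$. For every $x$ and every $F:H^d\to[0,1]$ with $\|\hat F\|_1\le2^S$,*
$$|\mathrm E\,F(\hat x)-\mathrm E\,F(\pi x)|\le\delta,$$
*where $\pi$ is a uniform permutation of the coordinates.*

The time is $O(d)$ when $L\le d^c$, for a small constant $c>0$. Our proof gives $O(L^{108})$ rows, and we have not tried to reduce the exponent.

### 3.2 PROTOCOLS AND STREAMS

**Theorem 3.2.** *Suppose that a symmetric problem has a two-party protocol with $S$ qubits and error $\epsilon$. Then, for any number of servers, it has a classical two-round protocol with error $\epsilon+\delta$. Each server communicates $\mathrm{poly}(L)$ bits and runs in expected time $O(\mathrm{nnz})+d^\gamma\mathrm{poly}(L)$.*

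**Theorem 3.3.** *Consider a symmetric problem on $\{-M,\dots,M\}^d$. Suppose that a classical or quantum $p$-pass algorithm with space $s$ solves it with error $\epsilon$ on turnstile streams whose updates and intermediate entries have magnitude at most $\lceil4dM/\delta\rceil$. Then a classical two-pass algorithm solves it with error $\epsilon+\delta$, storing $\mathrm{poly}(ps,\log(dM),1/\delta)$ bits. The random string and the decoder's workspace are not counted.*

### 3.3 APPROXIMATE RANK

**Theorem 3.4.** *Let $f$ be a symmetric $\{0,1\}$-valued function on a promise set in $H^d$. Suppose that a rank-$r$ matrix with all entries in $[-1,2]$ is within $1/3$ of $f(a+b)$ whenever $a+b$ satisfies the promise. Then $f(a+b)$ has a two-round randomized protocol with error $1/3$ and $\mathrm{poly}(\log r,\log d,\log|H|)$ bits.*

### 3.4 LIMITS

**Proposition 3.5.** *(i) Some symmetric problem over $\mathbb Z_{10d}$ has an $O(\log^2d)$-bit protocol but needs $\Omega(d)$ bits in one round. (ii) Some symmetric problem over $\mathbb Z_3$ has an $O(\sqrt d\log d)$-qubit protocol but needs $\Omega(d)$ classical bits.*

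Symmetry cannot be dropped either. Over $\mathbb Z_2$, there are non-symmetric functions of $a+b$ for which Theorem 3.2 fails (Girish et al., 2021) and for which Theorem 3.4 fails (Chattopadhyay et al., 2019).

### 3.5 ADDITIONAL RELATED WORK

Razborov (2003) and Zhang & Shi (2009) relate quantum and classical communication for symmetric AND and XOR functions. Ghazi et al. (2016) and Guan et al. (2024) treat all permutation-invariant functions of two bit strings. These results have much better exponents than ours, but concern the binary alphabet.

In query complexity, Aaronson & Ambainis (2014) and Chailloux (2019) rule out superpolynomial quantum speedups for symmetric problems. The latter uses the small-range distributions of Zhandry (2012), which our synthetic vector resembles. A protocol can find rare large entries and can compute $\sum_ix_i$ exactly, so uniform resampling does not work for us.

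In streaming, Braverman et al. (2016) characterize the sums $\sum_ig(|x_i|)$ that are tractable in two passes, apart from a class of nearly periodic $g$. They also find candidates in one pass and read them in the next. Błasiok et al. (2017) give a universal sketch for symmetric norms. Li et al. (2014), Ai et al. (2016) and Hosseini et al. (2019) turn streaming algorithms into problem-dependent linear sketches, assuming long streams or many players. See also Kallaugher & Price (2020). Those reductions do not lower the number of passes.

Several of our ingredients are borrowed.

- Bounding derivatives by Markov's inequality is the polynomial method of Nisan & Szegedy (1994).
- Our sampling is a form of sensitivity sampling (Langberg & Schulman, 2010), related to Cayley graph sparsification (Khanna et al., 2024). It is implemented with the levels of Indyk & Woodruff (2005).
- Estimating $\psi_x$ from random sums is due to Wang (2025) and Pettie & Wang (2025).
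- Placing a constant number of large CountSketches before a slower sketch is the speedup of Anonymous.

## 4 TESTS WITH SMALL SPECTRAL NORM

**Overview.** We define a norm on $H$ that measures how visible an entry is against the rest of $x$. We sample entries with probability proportional to their squared norms, and repeat each sampled entry to make up for the ones dropped. This changes the sum of $x$, which a test can notice, so we offset every change with a few auxiliary elements. The present section shows that $F$ has small first and second differences under such sum-preserving changes. Section 5 then makes the changes one at a time, and Section 6 gives the sketch.

**Conventions.** We replace $L$ by an integer that is a large constant multiple of it. Thus $\|\hat F\|_1\le e^L$, both $d$ and $|H|$ are at most $2^L$, and it is enough to prove error $O(1/L)$. Constants depend only on $\gamma$. We assume $d\ge L^{100}$, since otherwise the sketch can be the identity.

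Define
$$\bar\Psi_x(\chi)=\frac1d\sum_{i,j}\big(1-\mathrm{Re}\,\chi(x_i-x_j)\big).$$
In Sections 4 and 5 we assume that $x$ and a known function $W$ on $\hat H$ satisfy
$$\Psi_x\le L^3\bar\Psi_x,\qquad\Psi_x\le W\le4(\Psi_x+L),\qquad1\le W\le8d.\tag{3}$$
Section 6 arranges this.

### 4.1 A NORM ADAPTED TO THE INPUT

We begin with the usual greedy construction of a dissociated set.

**Lemma 4.1.** *Let $A$ be an abelian group with $|A|\le2^L$, and let $w:A\to\mathbb R$. There are nonzero $a_1,\dots,a_k$, with $k\le L$, such that each $a\in A$ is a $\{0,\pm1\}$-combination of those $a_j$ with $w(a_j)\le w(a)$.*

*Proof.* Scan $A$ in increasing order of $w$. Keep an element if it is not a $\{0,\pm1\}$-combination of the elements kept before it. The $2^k$ subset sums of the kept elements are distinct, so $k\le L$. $\square$

Apply the lemma to $\hat H$ and $W$ to obtain *basis characters* $\chi_j$. Define
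$$|v|^2=L\sum_j\frac{|\chi_j(v)-1|^2}{W(\chi_j)},\qquad\mathrm{mass}(u)=\sum_{v\in u}|v|^2,\qquad\mathrm{size}(u)=\max_\chi\frac{|\psi_u(\chi)|}{W(\chi)}.$$
The function $|\cdot|$ is even and satisfies the triangle inequality. If $\chi=\prod_{j\in J}\chi_j^{\pm1}$ is the representation from Lemma 4.1, then Cauchy–Schwarz gives
$$|\chi(v)-1|^2\le\Big(\sum_{j\in J}|\chi_j(v)-1|\Big)^2\le|v|^2W(\chi).\tag{4}$$
For $v\ne0$, the average of $|\chi(v)-1|^2$ over $\chi$ is $2$. So (3) and (4) give
$$\mathrm{mass}(x)\le2L^2,\qquad|v|^2\ge\frac1{4d}\quad\text{for }v\ne0.\tag{5}$$
From (4) and (1) we also get
$$\mathrm{size}(u+u^-)\le\mathrm{mass}(u),\qquad\mathrm{size}(P)\le\tfrac12\Big(\sum_{v\in P}|v|\Big)^2\quad\text{if }\mathrm{sum}(P)=0.\tag{6}$$

Next apply Lemma 4.1 to $H$ and $|\cdot|$ to obtain elements $b_l$. We call the symbols $\pm b_l$ *letters*, and count $b_l$ and $-b_l$ separately even if they are equal in $H$. Each $v\in H$ is the sum of a set $e(v)$ of at most $L$ letters. These have distinct indices $l$ and norms at most $|v|$.

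For $\eta>0$, the *reserve* $R_\eta$ contains $\lceil\eta/|b|^2\rceil$ copies of every letter $b$ with $|b|^2\le\eta$. It has sum zero, mass at most $4\eta L$, and size at most $2\eta L$. We write $R$ for $R_\eta$ with $\eta=L^{-8}$.

### 4.2 STATES AND MOVES

A *state* is a pair $(y,u)$, where $y\in H^d$ and $u$ is a multiset. We call the coordinates of $y$ *slots*. The state defines a random vector $V(y,u)$: permute $y$ uniformly, then add each element of $u$ to an independent uniform coordinate. Set $F(y,u)=\mathrm E\,F(V(y,u))$. Then $F(x,\emptyset)=\mathrm E\,F(\pi x)$, and
$$F(y,u)=\sum_\theta\hat F(\theta)A_\theta(y)\varphi_\theta(u),$$
where
$$A_\theta(y)=\mathrm E_\pi\prod_i\theta_{\pi(i)}(y_i),\qquad\varphi_\theta(u)=\prod_{v\in u}\Big(\frac1d\sum_r\theta_r(v)\Big).$$

Write $\mathrm E_\theta$ for the average over $\chi=\theta_r\overline{\theta_{r'}}$, with $r,r'$ independent and uniform. Let $w_\theta=\mathrm E_\theta W(\chi)$. The next two lemmas say that terms with large $w_\theta$ are damped, and that terms with small $w_\theta$ barely notice a zero-sum multiset of small size.

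**Lemma 4.2.** *For all $\theta$, we have $|A_\theta(x)|\le\exp(1-w_\theta/L^4)$. If $u\supseteq R$, then $|\varphi_\theta(u)|\le\exp(1-w_\theta/L^{12})$.*

*Proof.* See Appendix A. $\square$

**Lemma 4.3.** *If $\mathrm{sum}(P)=0$, then $|\varphi_\theta(P)-1|\le2\,\mathrm{size}(P)\,w_\theta$.*

*Proof.* Fix $r'$, let $\chi=\theta_r\overline{\theta_{r'}}$, and put $z_v=\mathrm E_r\chi(v)$. Since $\prod_{v\in P}\theta_{r'}(v)=1$, we have $\varphi_\theta(P)=\prod_{v\in P}z_v$. Apply (2), together with $|e^z-1|\le|z|$ for $\mathrm{Re}\,z\le0$:
$$|\varphi_\theta(P)-1|\le\Big|\sum_v(z_v-1)\Big|+\tfrac12\sum_v|z_v-1|^2\le\mathrm E_r\big[|\psi_P(\chi)|+\Psi_P(\chi)\big].$$
Now average over $r'$. $\square$

A *move* is a pair $(v,P)$ with $v+\mathrm{sum}(P)=0$. Applying it at slot $i$ adds $v$ to $y_i$ and adds $P$ to $u$. Its size is $\mathrm{size}(\{v\}+P)$.

**Lemma 4.4.** *Fix a state $(y,u)$ and $\kappa\ge1$. Assign a move to each slot in two disjoint sets $I,I'$. Let $\alpha,\alpha'\ge1$ bound the total sizes of the moves in $I$ and in $I'$. Assume one of the following:*

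- *(i) $|\varphi_\theta(u)|\le e^{1-w_\theta/\kappa}$ for all $\theta$;*
- *(ii) $|A_\theta(y)|\le e^{1-w_\theta/\kappa}$ for all $\theta$, and every assigned move has $v=0$.*

*Apply the moves independently, with probability $q$ in $I$ and $q'$ in $I'$. Let $G(q,q')$ be the expected value of $F$ at the resulting state. Then*
$$|G(q,0)-G(0,0)|=O(L^2\kappa\alpha q),\qquad|\partial_q\partial_{q'}G(0,0)|=O(L^4\kappa^2\alpha\alpha').$$

*Proof.* Let slot $i$ have move $(v_i,P_i)$, size $a_i$ and probability $q_i$, with $q_i=0$ outside $I\cup I'$. Put $z_i(r)=\theta_r(v_i)\varphi_\theta(P_i)-1$. Then $G$ is the polynomial
$$G(q,q')=\sum_\theta\hat F(\theta)\,\varphi_\theta(u)\,\mathrm E_\pi\prod_i\theta_{\pi(i)}(y_i)\big(1+q_iz_i(\pi(i))\big).$$

We bound it for complex $q,q'$ of modulus at most $1$. Lemma 4.3 gives $|\mathrm E_rz_i|\le2a_iw_\theta$. Since $|1+z_i|\le1$, we have $|z_i|^2\le-2\,\mathrm{Re}\,z_i$, and so $\mathrm E_r|z_i|^2\le4a_iw_\theta$. Therefore
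$$\mathrm E_r|1+q_iz_i(r)|^2\le1+8|q_i|a_iw_\theta.$$
By Fact 2.4, the expectation over $\pi$ has modulus at most $\exp\big(4w_\theta(|q|\alpha+|q'|\alpha')\big)$. In case (ii) each $z_i$ is constant in $r$, so this bound holds with an extra factor $|A_\theta(y)|$.

Now let
$$g(s,t)=G\Big(\frac s{16\kappa\alpha},\frac t{16\kappa\alpha'}\Big).$$
For $|s|,|t|\le2$, the exponential above is at most $e^{w_\theta/\kappa}$. In either case the assumed damping cancels it, and $|g|\le e^{L+1}$. By Cauchy's estimate, the coefficient of $s^jt^k$ in $g$ has modulus at most $e^{L+1}2^{-j-k}$.

Delete all terms with $j>3L$ or $k>3L$. On $[0,1]^2$ this changes $g$ and $\partial_sg$ by at most $1$, and it leaves $\partial_s\partial_tg(0,0)$ unchanged. Also $0\le g\le1$ on $[0,1]^2$, because there $g$ is an average of values of $F$. Fact 2.3, applied in one variable and then in both, gives
$$|\partial_sg|=O(L^2)\text{ on }[0,1]^2,\qquad|\partial_s\partial_tg(0,0)|=O(L^4).$$
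Rescaling proves both claims. For $q>1/(16\kappa\alpha)$, the first claim holds because $0\le G\le1$. $\square$

For a state $\sigma$ and moves $m,m'$, let $\sigma mm'$ be the result of applying them at two different zero slots. The choice of zero slots does not affect the value of $F$. Define
$$\nabla_m\nabla_{m'}F(\sigma)=F(\sigma mm')-F(\sigma m)-F(\sigma m')+F(\sigma).$$

**Corollary 4.5.** *Let $\mathrm{sum}(P)=0$ and $u\supseteq R$.*

- *(a) $|F(x,P)-F(x,\emptyset)|=O\big(L^6(\mathrm{size}(P)+1/d)\big)$.*
- *(b) $|F(y,u+P)-F(y,u)|=O\big(L^{14}(\mathrm{size}(P)+1/d)\big)$ for every $y$.*
- *(c) If $y$ has at least $2n$ zero slots and $m,m'$ have size at most $a$, then $|\nabla_m\nabla_{m'}F(y,u)|=O\big(L^{28}(a+1/n)^2\big)$.*

*Proof.* Lemma 4.2 allows $\kappa=L^4$ in (a), and $\kappa=L^{12}$ in (b) and (c).

For (a) and (b), assign the move $(0,P)$ to all $d$ slots and take $\alpha=1+d\cdot\mathrm{size}(P)$. Then $\partial_qG(0,0)$ is $d$ times the difference in question.

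For (c), assign $m$ to $n$ zero slots and $m'$ to $n$ others, and take $\alpha=\alpha'=1+na$. Then $\partial_q\partial_{q'}G(0,0)=n^2\,\nabla_m\nabla_{m'}F(y,u)$. $\square$

## 5 BUILDING THE SYNTHETIC VECTOR

Set
$$\mu=L^{-20},\qquad\lambda=L^{-30},\qquad K=L^{100}.$$
For $x_i\ne0$, let $\rho_i$ be the smallest power of two that is at least $\min(1,K|x_i|^2)$. Each such coordinate is *sampled* independently with probability $\rho_i$.

The decoder is given $W$, $\mathrm{sum}(x)$, the sampled pairs $(i,x_i)$, and numbers $D_j$ satisfying
$$|D_j-\mathrm{Im}\,\psi_x(\chi_j)|\le\tfrac12\mu W(\chi_j).\tag{7}$$
The sum of $x$ determines the total phase of the values $\chi_j(x_i)$ only modulo $2\pi$. The role of $D_j$ is to record roughly how many times this phase wraps around.

**The decoder.**

1. Choose $E\subseteq[d]$ by including each index independently with probability $\lambda$.
2. Form $y\in H^d$ from $1/\rho_i$ copies of $x_i$ for each sampled $i\notin E$, padded with zeros.
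3. Find a multiset $U$ such that, for all $j$,
$$\mathrm{sum}(y+U)=\mathrm{sum}(x),\qquad\mathrm{mass}(U)\le\mu,\qquad|\mathrm{Im}\,\psi_{y+U}(\chi_j)-D_j|\le\mu W(\chi_j).\tag{8}$$
4. Output $\hat x=V(y,R+U)$.

If step 2 needs more than $d$ entries, or if no $U$ exists, the decoder outputs $0$. The search for $U$ is finite by (5), since zero elements can be omitted.

**Proposition 5.1.** *Under (3) and (7), we have $|\mathrm E\,F(\hat x)-F(x,\emptyset)|=O(1/L)$.*

*Proof.* We pass from $(x,\emptyset)$ to the decoder's state in four steps.

**Step 1: reserves and empty slots.** Since $\mathrm{size}(R)\le2L^{-7}$, Corollary 4.5(a) shows that passing to $(x,R)$ changes $F$ by $O(1/L)$.

Next apply the move $(-x_i,\{x_i\})$ at each slot $i\in E$. By (5) and (6), these moves have total size at most $2L^2$ over all $i\in[d]$. By Lemma 4.4 with $\kappa=L^{12}$, the expectation of $F$ changes by $O(L^{16}\lambda)$.

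Finally add $R_\lambda$. By Corollary 4.5(b), this changes $F$ by $O(1/L)$.

The slots in $E$ are now zero, and the multiset is $R+x_E+R_\lambda$, where $x_E=\{x_i:i\in E\}$. With probability $1-O(1/L)$, we have $|E|\ge\lambda d/2$ and $\mathrm{mass}(x_E)\le\lambda L^3$. Fix such an $E$.

**Step 2: the reserves suffice.** Call $i$ *light* if $i\notin E$, $x_i\ne0$ and $\rho_i<1$. For light $i$ we have $K|x_i|^2\le\rho_i$. Let $N_i=1/\rho_i-1$ if $i$ is sampled, and $N_i=-1$ otherwise. These variables are independent with mean zero. Both $|N_i|$ and $\mathrm{Var}(N_i)$ are at most $1/\rho_i$.

We process the light indices in order. Processing $i$ writes $N_i$ more copies of $x_i$ into zero slots and removes $N_i$ copies of $e(x_i)$ from $R_\lambda$. When $N_i=-1$, this means emptying slot $i$ and adding $e(x_i)$. The total sum of the state is preserved.

The process draws on two kinds of stock, and the net withdrawal from each is a martingale.

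*Letters.* A letter $b\in e(x_i)$ has $|b|^2\le|x_i|^2\le1/K$. Its initial stock in $R_\lambda$ is therefore $T_b\ge\lambda/|b|^2\ge K\lambda$. One step changes this stock by at most $1/(K|b|^2)\le T_b/(K\lambda)$. The total variance is at most
$$\sum_{i:\,b\in e(x_i)}\frac1{K|x_i|^2}\le\sum_i\frac{|x_i|^2}{K|b|^4}\le\frac{2L^2}{K\lambda^2}\,T_b^2.$$

*Zero slots.* The initial stock is $T_0\ge\lambda d/2$. By (5), one step changes it by at most $4d/K$. The total variance is at most $4d^2/K\le16T_0^2/(K\lambda^2)$.

Call a state *safe* if each stock differs from its initial value by at most a quarter of that value. There are at most $2L+1$ stocks, and $K\lambda^2=L^{40}$. By Kolmogorov's maximal inequality, all states of the process are safe with probability $1-O(1/L)$. We stop the process if it reaches an unsafe state. One step changes a stock by less than an eighth of its initial value, so the stopped state is still well defined.

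**Step 3: resampling is not noticed.** We use Lindeberg's replacement method. Suppose that $i$ is processed from a safe state, and write $e=e(x_i)$. For integers $0\le t\le1/\rho_i$, let $\sigma_t$ be the state that would result from $N_i=t-1$. Put $h(t)=F(\sigma_t)$.

The current state is $\sigma_1$, so the expected change in $F$ is
$$\rho_i\big(h(1/\rho_i)-h(0)\big)-\big(h(1)-h(0)\big).$$
The first term is the average of the first differences of $h$. Hence the expected change has modulus at most
$$\frac1{\rho_i}\max_{0\le t\le1/\rho_i-2}|h(t+2)-2h(t+1)+h(t)|.\tag{9}$$

Consider the moves $m=(x_i,e^-)$ and $m'=(0,e+e^-)$. By (6), both have size at most $L^2|x_i|^2$. Let $\sigma$ be $\sigma_t$ with two copies of $e+e^-$ removed from the stock of letters. Up to the order of the slots,
$$\sigma m'm'=\sigma_t,\qquad\sigma mm'=\sigma_{t+1},\qquad\sigma mm=\sigma_{t+2}.$$
It follows that
$$h(t+2)-2h(t+1)+h(t)=\big(\nabla_m\nabla_m-2\nabla_m\nabla_{m'}+\nabla_{m'}\nabla_{m'}\big)F(\sigma).$$

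The state $\sigma$ retains at least half of each stock and all of $R$. So Corollary 4.5(c) applies with $n=\Omega(\lambda d)$. By (5), $1/n=O(|x_i|^2/\lambda)$. The second difference is therefore $O(L^{28}|x_i|^4/\lambda^2)$, and (9) is $O\big(L^{28}|x_i|^2/(K\lambda^2)\big)$.

Summing over $i$, the stopped process changes the expectation of $F$ by $O(L^{30}/(K\lambda^2))=O(1/L)$.

**Step 4: any correction will do.** If all states are safe, the process ends at $(y,R+U^*)$, where $y$ is the decoder's vector and
$$U^*=x_E+R_\lambda-\sum_{i\text{ light}}N_i\,e(x_i).$$

We first check that $U^*$ satisfies (8) with probability $1-O(1/L)$. Its sum is correct by construction. Its mass is at most $\lambda L^3+8\lambda L\le\mu$. For the last condition, write
$$\psi_{y+U^*}-\psi_x=\psi_{R_\lambda}+\sum_{i\text{ light}}N_i\big(\psi_{\{x_i\}}-\psi_{e(x_i)}\big).$$
The first term is real. By (1) and (4), the coefficient of $N_i$ has modulus at most $L^2|x_i|^2W/2$. So the sum has mean zero and variance at most $L^6W^2/K$. Chebyshev's inequality at the basis characters, together with (7), gives the last condition.

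Now let $U$ be any solution of (8). Put $P=U+(U^*)^-$ and $Q=U^*+(U^*)^-$. Both have sum zero, and
$$U^*+P=U+Q.$$
By (6), $\mathrm{size}(Q)\le\mu$.

To bound the size of $P$, note that $\mathrm{mass}(P)\le2\mu$, so $\Psi_P\le\mu W$. By (8), $|\mathrm{Im}\,\psi_P(\chi_j)|\le2\mu W(\chi_j)$. Thus $|\psi_P(\chi_j^{\pm1})|\le3\mu W(\chi_j)$. For a general $\chi=\prod_{j\in J}\chi_j^{\pm1}$, represented as in Lemma 4.1, inequalities (1) and (4) give
$$\Big|\psi_P(\chi)-\sum_{j\in J}\psi_P(\chi_j^{\pm1})\Big|\le\tfrac12\mathrm{mass}(P)\,W(\chi)\le\mu W(\chi).$$
Since $W(\chi_j)\le W(\chi)$ for $j\in J$, we get $\mathrm{size}(P)\le4L\mu$.

Two applications of Corollary 4.5(b) now give
$$|F(y,R+U)-F(y,R+U^*)|=O\big(L^{14}(L\mu+1/d)\big)=O(1/L).$$
All excluded events have total probability $O(1/L)$, and $0\le F\le1$. The proposition follows. $\square$

## 6 THE SKETCH

It remains to arrange (3) and supply the decoder's inputs. The four parts below use independent randomness. Each fails with probability $O(1/L)$, and they are all measured in the first round.

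**Centering.** Choose $i_0\in[d]$ uniformly, measure $x_{i_0}$, and let $x'=x-x_{i_0}\mathbf 1$. Then $\bar\Psi_{x'}=\bar\Psi_x$ and $\mathrm E\,\Psi_{x'}=\bar\Psi_x$.

Apply Lemma 4.1 to $\hat H$ and $\bar\Psi_x$, obtaining characters $\zeta_j$. As in (4), every $\chi$ satisfies
$$\Psi_{x'}(\chi)\le L\,\bar\Psi_x(\chi)\sum_j\frac{\Psi_{x'}(\zeta_j)}{\bar\Psi_x(\zeta_j)},$$
where $0/0=0$. The sum has expectation at most $L$, so it is at most $L^2$ with probability at least $1-1/L$. This gives the first condition of (3) for $x'$.

We apply the remaining parts to $x'$, and add $x_{i_0}\mathbf 1$ to the decoder's output. The function $z\mapsto F(z+x_{i_0}\mathbf 1)$ has the same range and spectral norm as $F$. A sketch of $x'$ is obtained from that of $x$ by subtracting $x_{i_0}$ times the row sums, so sparsity is not lost. From now on we write $x$ for $x'$. We also measure $\mathrm{sum}(x)$.

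**Finding $W$.** For each power of two $\rho\in[1/(8d),1/L]$, take $O(L)$ independent rows
$$Y=\sum_i(n_i-n_i')x_i,$$
where all $n_i,n_i'$ are independent $\mathrm{Poisson}(\rho/2)$ variables. Each column has $O(1)$ nonzero entries in expectation, and $\mathrm E\,\chi(Y)=e^{-\rho\Psi_x(\chi)}$. By Hoeffding's inequality and a union bound, the empirical mean of $\mathrm{Re}\,\chi(Y)$ is within $0.1$ of this value for all $\chi$ and $\rho$.

Let $W(\chi)=1/\rho$ for the largest $\rho$ whose empirical mean is at least $1/2$. The smallest rate qualifies, because $\Psi_x\le2d$ and $e^{-1/2}>0.6$.

At the chosen rate, $e^{-\rho\Psi_x}\ge0.4$, so $\Psi_x\le W$. If $\rho$ is the top rate, then $W\le2L$. Otherwise $e^{-2\rho\Psi_x}<0.6$, so $W\le4\Psi_x$. This establishes (3). We condition on $W$ from now on, which fixes the basis characters and the norm.

**Finding the $D_j$.** Let $\beta=L^{-21}$, and let $Q$ be a power of two in $[L^{90},2L^{90}]$. For each power of two $\rho\in[d^{-2},1]$, take $Q$ pairwise independent rows $Y$. Within each row the coefficients are independent $\mathrm{Bernoulli}(\rho)$ variables.

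These rows can be computed quickly. For $\rho<1/Q$, use fully independent rows. All such rates together contribute $O(1)$ expected nonzero entries per column.

For $\rho\ge1/Q$, first add each $x_i$ into an independent uniform cell $(a_i,a_i')$ of a table indexed by $\mathbb F_Q^2$. Row $t\in\mathbb F_Q$ is the sum of the cells $(a,a')$ for which $at+a'$ lies in a fixed set of size $\rho Q$. For $t\ne t'$, the values $a_it+a_i'$ and $a_it'+a_i'$ are independent and uniform. The rows therefore have the required distribution. The time is $O(\mathrm{nnz})+\mathrm{poly}(L)$.

By Chebyshev's inequality, the empirical mean of $\chi_j(Y)$ is within $\beta^2$ of its expectation, for all $j$ and $\rho$. When $\rho\le\beta/W(\chi_j)$, inequality (2) gives
$$\big|\mathrm E\,\chi_j(Y)-e^{-\rho\psi_x(\chi_j)}\big|\le\rho^2\Psi_x(\chi_j)\le\beta^2,\qquad\big|e^{-\rho\psi_x(\chi_j)}\big|\ge\tfrac12 .$$
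So at each such rate we learn $\rho\,\mathrm{Im}\,\psi_x(\chi_j)$ modulo $2\pi$, with error $O(\beta^2)$.

At the smallest rate this quantity has modulus at most $2/d$, so there is no ambiguity. Doubling each estimate resolves the ambiguity at the next rate, as in phase estimation (Kitaev, 1995). The last admissible rate exceeds $\beta/(2W(\chi_j))$. Dividing by it gives $D_j$ with error $O(\beta W(\chi_j))$, which implies (7).

**Finding the samples.** Draw independent uniform $\omega_i\in[0,1]$. For each power of two $\rho\in[1/d,1]$, *level* $\rho$ consists of the coordinates with $\omega_i\le\rho$.

By (5), $\rho_i\ge1/d$. We declare a nonzero coordinate $i$ sampled if it lies in level $\rho_i$. This is the distribution required in Section 5. Put $\tau_\rho=\sqrt{\rho/(2K)}$. Since $\rho_i\le2K|x_i|^2$, it suffices to find, in every level $\rho$, all coordinates with $|x_i|\ge\tau_\rho$.

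CountSketch (Charikar et al., 2002) works for our norm. For independent uniform signs $s_i$,
$$\mathrm E\Big|\chi\Big(\sum_is_iv_i\Big)-1\Big|^2=2\Big(1-\prod_i\mathrm{Re}\,\chi(v_i)\Big)\le\sum_i|\chi(v_i)-1|^2.$$
Hence $\mathrm E|\sum_is_iv_i|^2\le\sum_i|v_i|^2$. Now suppose that a vector $z$ is hashed with random signs into $B$ buckets. The resulting table has expected mass at most $\mathrm{mass}(z)$. The norm of the bucket containing $i$ estimates $|z_i|$ with mean squared error at most $\mathrm{mass}(z)/B$.

Let $B=L^{106}$, and let $c\ge4/\gamma$ be an odd constant. Hash each level into $c$ independent *outer* tables with $\lceil d^\gamma\rceil B$ buckets each. Hash each outer table into $O(L)$ independent *inner* tables with $B$ buckets each. Only the inner tables are output, so there are $O(L^{108})$ rows. A coordinate lies in at most two levels in expectation, so the expected time is $O(\mathrm{nnz})+d^\gamma\mathrm{poly}(L)$.

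By Markov's inequality and (5), with probability $1-O(1/L)$, every level $\rho$ and each of its outer tables has mass at most $L^4\rho$. There are two sources of error.

- Given an outer table of this mass, one inner table estimates the norm of a given cell to within $\tau_\rho/8$, except with probability $128KL^4/B\le1/10$. Medians over the inner tables then achieve this accuracy for all cells.
- Given a level of this mass, the cell of $i$ in one outer table estimates $|x_i|$ to within $\tau_\rho/8$, except with probability $d^{-\gamma}/10$. A majority of the $c$ tables fail with probability at most $2^c(d^{-\gamma}/10)^{c/2}\le d^{-2}$.

By a union bound, medians of medians estimate every $|x_i|$ in every level $\rho$ to within $\tau_\rho/4$. List the coordinates whose estimates are at least $3\tau_\rho/4$. The list contains every sampled coordinate. Each listed coordinate has norm at least $\tau_\rho/2$, so there are at most $8KL^4$ of them per level. We abort if the list is longer.

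The second round reads the listed coordinates. From their values the decoder computes $\rho_i$, and so determines exactly which were sampled.

**Proof of Theorem 3.1.** Condition on choices of $i_0$ and $W$ for which (3) holds. The $\omega_i$ are still independent and uniform. Proposition 5.1 therefore applies to an ideal decoder that always receives the true samples and numbers satisfying (7). The actual decoder agrees with such a decoder except with probability $O(1/L)$. Since $0\le F\le1$, the total error is $O(1/L)\le\delta$. No step of the procedure depends on $F$. $\square$

## 7 APPLICATIONS TO COMMUNICATION AND STREAMS

**Lemma 7.1.** *Let $M$ be a real matrix indexed by $H^d\times H^d$, and let $F(z)=\mathrm E_aM_{a,z-a}$ for uniform $a$. Then $\|\hat F\|_1\le\gamma_2(M)$.*

*Proof.* Write $M_{ab}=\sum_ku_k(a)v_k(b)$ using an optimal factorization. Then $\hat F(\theta)=\sum_k\hat u_k(\theta)\hat v_k(\theta)$. By Cauchy–Schwarz and Parseval,
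$$\|\hat F\|_1\le\Big(\mathrm E_a\sum_ku_k(a)^2\Big)^{1/2}\Big(\mathrm E_b\sum_kv_k(b)^2\Big)^{1/2}\le\gamma_2(M).\qquad\square$$

**Proof of Theorem 3.2.** Both rounds of Theorem 3.1 are linear, so the coordinator can add the servers' replies. Run that procedure with parameter $O(S)$. The coordinator then draws a uniform $a$ and simulates the given protocol on $(a,\hat x-a)$.

For the analysis, fix $x$ in the promise set. Let $M_{ab}$ be the probability that the protocol, on input $(a,b)$, gives an answer acceptable for this fixed $x$. This is a matrix of acceptance probabilities. By Fact 2.5 and Lemma 7.1, the associated $F$ takes values in $[0,1]$ and has spectral norm $2^{O(S)}$.

By symmetry, $F(\pi x)\ge1-\epsilon$ for every $\pi$. So the coordinator succeeds with probability $\mathrm E\,F(\hat x)\ge1-\epsilon-\delta$. The vector $\hat x$ need not satisfy the promise. $\square$

**Proof of Theorem 3.3.** Let $N=\lceil4dM/\delta\rceil$ and $H=\mathbb Z_N$. Alice lifts her share to $[0,N)^d$, and Bob lifts his to $(-N,0]^d$. They run the algorithm on Alice's updates followed by Bob's. Exchanging its memory costs $O(ps)$ qubits.

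For a uniform splitting of $x$, the two lifts add up to $x$ over the integers, except with probability $\|x\|_1/N\le\delta/4$. Apply Theorem 3.2 with $\delta/2$ in place of $\delta$. The first pass maintains the output rows of the sketch directly, without storing the intermediate tables. The second pass maintains the listed coordinates. $\square$

**Proof of Theorem 3.4.** Add $1$ to every entry of the matrix and divide by $3$. The result has entries in $[0,1]$ and rank at most $r+1$. By Fact 2.5 and Lemma 7.1, the associated $F$ has spectral norm at most $\sqrt{r+1}$. It is at least $5/9$ where $f=1$, and at most $4/9$ where $f=0$.

Run a constant number of independent copies of Theorem 3.1 in parallel, with $\delta=1/100$. Compare the average of the values $F(\hat x)$ with $1/2$. $\square$

**Proof of Proposition 3.5.** (i) Promise that one entry lies in $\{d,d+1\}$ and all others lie in $\{0,1\}$. The task is to output the value of the large entry. A CountSketch with $O(\log d)$ counters locates it. These counters have magnitude at most $2d$, so their residues modulo $10d$ determine them. A second round reads the entry.

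In one round, the inputs $a\in\{0,1\}^d$ and $b=d\,e_i$ give the Index problem, which needs $\Omega(d)$ bits (Kremer et al., 1999). This is the same phenomenon that separates one pass from two in Braverman et al. (2016).

(ii) Ask whether some entry equals $2$. Distributed Grover search uses $O(\sqrt d\log d)$ qubits (Buhrman et al., 1998). On $a,b\in\{0,1\}^d$ the problem is set disjointness, which needs $\Omega(d)$ classical bits (Kalyanasundaram & Schnitger, 1992). $\square$

## A DEFERRED PROOFS

**Proof of (1) and (2).** Telescoping gives $1-\prod_jz_j=\sum_j(1-z_j)\prod_{i<j}z_i$. The left side of (1) is therefore at most
$$\sum_j|1-z_j|\cdot\Big|\prod_{i<j}z_i-1\Big|\le\sum_{i<j}|1-z_i|\,|1-z_j|,$$
which proves (1).

For (2), both $z_j$ and $e^{z_j-1}$ lie in the unit disk. So the two products differ by at most $\sum_j|z_j-e^{z_j-1}|$. Now use $|e^z-1-z|\le|z|^2/2$ for $\mathrm{Re}\,z\le0$. $\square$

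**Proof of Lemma 4.2.**

*The bound on $A_\theta(x)$.* Let $\pi,\pi'$ be independent uniform permutations, so that $A_\theta(x)=\mathrm E\prod_i\theta_{\pi(i)}(x_{\pi'(i)})$. Group the indices into pairs $(2k-1,2k)$. For pair $k$, let $\chi=\theta_{\pi(2k-1)}\overline{\theta_{\pi(2k)}}$ and
$$h_k=1-\mathrm{Re}\,\chi\big(x_{\pi'(2k-1)}-x_{\pi'(2k)}\big)\in[0,2].$$

Swapping the two values of $\pi$ in each pair, by independent fair coins, preserves the distribution. Averaging over the coin for pair $k$ gives a factor of modulus $\sqrt{1-h_k/2}$. Hence
$$|A_\theta(x)|\le\mathrm E\,e^{-T/4},\qquad\text{where }T=\sum_kh_k.$$
The expression defining $h_k$ would vanish if its two positions or its two entries had the same index. Its average over distinct indices is thus at least its average over all indices. This gives
$$\mathrm E\,T\ge\frac{\lfloor d/2\rfloor}{d}\,\mathrm E_\theta\bar\Psi_x\ge\tfrac13\,\mathrm E_\theta\bar\Psi_x.$$

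We bound the lower tail of $T$ by a size-bias coupling, as in Ghosh & Goldstein (2011). To condition on the values of $\pi$ and $\pi'$ in pair $k$, start from unconditioned permutations and apply at most two transpositions to each. This alters at most five pairs, and so increases $T$ by at most $10$. For $t\ge0$, it follows that
$$\mathrm E[h_ke^{-tT}]\ge\mathrm E[h_k]\,e^{-10t}\,\mathrm E[e^{-tT}].$$
Summing over $k$ gives $-\frac{d}{dt}\ln\mathrm E\,e^{-tT}\ge e^{-10t}\,\mathrm E\,T$. Integrating over $[0,1/4]$ yields
$$|A_\theta(x)|\le\exp\big(-\mathrm E_\theta\bar\Psi_x/40\big).$$
By (3), $w_\theta\le4L^3\,\mathrm E_\theta\bar\Psi_x+4L$. The claim follows for $L\ge160$.

*The bound on $\varphi_\theta(u)$.* For a single element, $|\varphi_\theta(\{v\})|^2=1-\mathrm E_\theta(1-\mathrm{Re}\,\chi(v))$. So for $u\supseteq R$,
$$|\varphi_\theta(u)|\le|\varphi_\theta(R)|\le\exp\big(-\mathrm E_\theta\Psi_R/2\big).$$

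Let $\eta=L^{-8}$. If $|v|^2\le\eta$, then every letter of $e(v)$ and its negative each occur at least $\eta/|v|^2$ times in $R$. Therefore
$$|\chi(v)-1|^2\le L\sum_{b\in e(v)}|\chi(b)-1|^2\le\frac{L|v|^2}{\eta}\,\Psi_R(\chi).$$
By (5), at most $2L^2/\eta$ entries of $x$ have $|x_i|^2>\eta$, and each contributes at most $2$ to $\Psi_x$. Summing over all entries gives
$$\Psi_x\le\frac{L^3}{\eta}\Psi_R+\frac{4L^2}{\eta}.$$
By (3), $W\le4L^{11}(\Psi_R+1)$. Hence $\mathrm E_\theta\Psi_R/2\ge w_\theta/L^{12}-1$, as required. $\square$
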